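# On the smallest singular value of almost square random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $N\times n$ matrix whose rows are iid and isotropic, have Euclidean norm at most $R$, and have linear functionals uniformly bounded in $L_p$ for some $p>2$. We show that if $N\ge R^2+C\max\{R,R^{4-p}\}$, then its smallest singular value is at least $(1-\varepsilon)(\sqrt N-R)$ with probability at least $1-3\exp(-c(\sqrt N-R)^2)$. The constants depend only on $\varepsilon$, $p$ and the $L_p$ bound. For $R=\sqrt n$, the range and the probability estimate are optimal up to these constants. In that case, the worst-case number of rows needed for injectivity exceeds $n$ by the order of $\sqrt n$ when $p\ge3$, and of $n^{2-p/2}$ when $2<p<3$.

## 1 Introduction

Let $X$ be an isotropic random vector in $\mathbb R^n$, meaning that $\mathbb E\langle X,t\rangle^2=1$ for every $t\in S^{n-1}$. Let $X_1,X_2,\dots$ be independent copies of $X$, and set $\Gamma=N^{-1/2}\sum_{i=1}^N\langle X_i,\cdot\rangle e_i$. When the coordinates of $X$ are iid and centered and have a fourth moment, the Bai–Yin theorem [1] places the extremal singular values of $\Gamma$ asymptotically at $1\pm\sqrt{n/N}$. Mendelson and Paouris obtained a quantitative version in which independence of the coordinates is replaced by a bound on $\|X\|$ and the condition
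$$\sup_{t\in S^{n-1}}\|\langle X,t\rangle\|_{L_p}\le\kappa. \tag{1.1}$$

**Theorem 1.1** [9] *Let $N\ge n$, and let $X$ be centered and isotropic. Assume that $\|X\|\le C_0(Nn)^{1/4}$ and that (1.1) holds for some $p>8$. Then, with probability at least $1-c_1(N^{-1}+e^{-c_2n})$,*
$$1-c_3\sqrt{n/N}\le s_{\min}(\Gamma)\le s_{\max}(\Gamma)\le1+c_3\sqrt{n/N},$$
*where $c_1,c_2,c_3$ depend only on $p,\kappa$ and $C_0$.*

The lower estimate is void for $N\le c_3^2n$, and we ask what assumptions of this kind imply in that range. How many rows are needed before $\Gamma$ is injective at all? And how many before $s_{\min}(\Gamma)$ is comparable to $1-\sqrt{n/N}$?

The bound on $\|X\|$ is usually thought of as serving $s_{\max}$ alone, because (1.1) suffices to control $s_{\min}$ when $N/n$ is large [14, 8, 11, 18]. For our question it is essential. Following an example from [16], multiply a vector of independent signs by $R/\sqrt n$ with probability $n/R^2$, and by $0$ otherwise. The result is isotropic and satisfies (1.1) with $\kappa=R\sqrt{p/n}$, and about $R^2$ samples are needed to collect $n$ nonzero rows. Our main result shows that, up to a lower order term, no measure in the ball of radius $R$ that satisfies (1.1) does worse.

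**Theorem 1.2** *For every $p>2$, $\kappa\ge1$ and $0<\varepsilon<1$ there are constants $c_1,c_2>0$, depending only on $p,\kappa$ and $\varepsilon$, with the following property. Let $X$ be isotropic, satisfy (1.1), and have $\|X\|\le R$ almost surely. If*
$$N\ge R^2+c_1\max\{R,R^{4-p}\},$$
*then with probability at least $1-3\exp(-c_2(\sqrt N-R)^2)$,*
$$s_{\min}(\Gamma)\ge(1-\varepsilon)\Big(1-\frac R{\sqrt N}\Big). \tag{1.2}$$

Put $w_p(n)=\max\{n^{1/2},n^{2-p/2}\}$. For the ball of Theorem 1.1 with $C_0=1$, Theorem 1.2 gives $s_{\min}(\Gamma)\ge\frac13(1-\sqrt{n/N})$ with high probability once $N-n$ is a large multiple of $w_p(n)$. The smallest radius compatible with isotropy is $\sqrt n$, and there one recovers the exact Bai–Yin value.

**Corollary 1.3** *Under the assumptions of Theorem 1.2, let $R=\sqrt n$ and $n+c_1w_p(n)\le N\le4n$. Then, with probability at least $1-5\exp(-c_3(N-n)^2/N)$, where $c_3=c_3(p,\kappa,\varepsilon)>0$,*
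$$1-\varepsilon\le\frac{s_{\min}(\Gamma)}{1-\sqrt{n/N}}\le1+\varepsilon .$$

Neither the order of $w_p(n)$ nor that of the exponent can be improved, even if one only asks for injectivity.

**Theorem 1.4** *There are absolute constants $c_1,\dots,c_4>0$ such that the following hold for $n\ge2$.*

1. *There is a symmetric isotropic vector in $\sqrt nS^{n-1}$ that satisfies (1.1) for every $p>2$ with $\kappa=\sqrt{3p}$, and for which, for every $N\ge n$,*
$$\Pr(s_{\min}(\Gamma)>0)\le c_1\frac{N-n+1}{\sqrt N},\qquad \Pr(s_{\min}(\Gamma)=0)\ge c_2e^{-c_3(N-n)^2/N}.$$
2. *If $2<p<3$, there is a symmetric isotropic vector in $\{-1,1\}^n$ that satisfies (1.1) with $\kappa=\kappa(p)$, and for which $\Pr(s_{\min}(\Gamma)>0)\le\exp(-c_4n^{3-p})$ whenever $n\le N\le n+n^{2-p/2}/32$.*

Thus the critical number of moments for this problem is three. The next theorem explains why. It implies Theorem 1.2 and does not require $X$ to be bounded.

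**Theorem 1.5** *Let $X$ be isotropic, and assume that for every $t\in S^{n-1}$,*
$$\mathbb E\|X\|^2\langle X,t\rangle^2\le R^2\qquad\text{and}\qquad\mathbb E|\langle X,t\rangle|^3\le\rho. \tag{1.3}$$

1. *If $N\ge R^2$, then $\mathbb E\dim\ker\Gamma\le c_0\rho R$, where $c_0$ is an absolute constant.*
2. *Assume also (1.1) for some $p>2$, and let $0<\varepsilon<1$. If $\sqrt N-R\ge c_1\rho$, then (1.2) holds with probability at least $1-3\exp(-c_2(\sqrt N-R)^2)$. Here $c_1,c_2>0$ depend only on $p,\kappa$ and $\varepsilon$.*

For instance, if $X$ has iid centered coordinates $\xi_i\in L_4$, one may take $R^2=n-1+\mathbb E\xi_1^4$. For a dependent example, let $X$ list the $n$ Walsh functions of degree at most $r$ at a random point of a discrete cube. Then $R=\sqrt n$, and $\rho\le2^{3r/2}$ by hypercontractivity. Hence $n+c(r)\sqrt n$ random points determine all polynomials of degree at most $r$ on the cube, with probability at least $0.99$.

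The earlier sharp estimates that we know of require more of $X$. Almost square matrices have been studied when the entries are independent [12, 6], and when the columns are independent and log-concave [7]. For independent rows, Chafaï and Tikhomirov [4] obtained the Bai–Yin lower edge when $n/N$ stays away from $1$, assuming that $\|PX\|^2$ rarely exceeds $(1+o(1))\operatorname{rank}P$ for every orthogonal projection $P$ of large rank. Finer results on the spectral edge, such as [5], assume concentration of quadratic forms. Theorem 1.2 needs no such concentration. It covers the vector of Theorem 1.4(1), for which $\|PX\|^2\in\{0,n\}$ for a projection of rank $\lfloor n/2\rfloor$.

The closest non-asymptotic result is due to Webb and Lynch-Davies [17]. Assuming that $\mathbb Ee^{\langle X,t\rangle}\le e^{K^2\|t\|^2/2}$ for all $t$, they bound $\sqrt Ns_{\min}(\Gamma)$ from below by $\sqrt N-K\sqrt n-O_K(1)$, with a subgaussian tail. This requires $N>K^2n$, so it reaches $N-n\sim\sqrt n$ only when $K=1+O(n^{-1/2})$. When $N/n$ is large, Theorem 1.1 and its extension to $p>4$ by Tikhomirov [15] are more precise than (1.2) with a fixed $\varepsilon$.

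We write $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$ for the Euclidean, operator and Hilbert–Schmidt norms. For symmetric matrices, $\preceq$ is the positive semidefinite order, $\langle A,B\rangle=\operatorname{tr}AB$, and $A_+$ is the positive part of $A$. Finally, $S_k=\sum_{i\le k}X_iX_i^T$.

## 2 The Proof

Assume that $X$ is isotropic and satisfies (1.1) and (1.3). Decreasing $p$ if necessary, suppose that $p\le3$, and put $q=p/2$. Note that $\rho\ge1$, and that $n^2\le\mathbb E\|X\|^4\le nR^2$, so $R^2\ge n$. Fix $0<\delta<1$ and $0<\eta\le1$, to be chosen later, and set
$$b=\frac{R^2}{1-\delta},\qquad M_0=b^{-1}I,\qquad K=2\kappa^p\eta^{1-q}.$$

We will add the rows one at a time, using a damped version of the Sherman–Morrison formula. Let $\omega(s)=2-s$ for $0\le s\le1$ and $\omega(s)=1/s$ for $s\ge1$, and let $\psi(s)=-\omega'(s)=\min\{1,s^{-2}\}$. The function $\omega$ is convex, decreasing and $1$-Lipschitz, and
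$$2-s\le\omega(s)\le\min\{2,1/s\},\qquad s\psi(s)\le\omega(s),\qquad\sqrt s\,\psi(s)\le1. \tag{2.1}$$
For a positive definite matrix $M$ and $x\in\mathbb R^n$, put
$$s_M(x)=\delta+\langle Mx,x\rangle,\qquad u=\omega(s_M(x))^{1/2}Mx,\qquad M^{[x]}=M-uu^T.$$
Since $(M^{-1}+\delta^{-1}xx^T)^{-1}=M-Mxx^TM/s_M(x)\preceq M^{[x]}$, the matrix $M^{[x]}$ is positive definite and
$$M^{-1}\preceq(M^{[x]})^{-1}\preceq M^{-1}+\delta^{-1}xx^T. \tag{2.2}$$
Also, $\|M^{-1/2}u\|\le1$, and therefore $\|u\|^2\le\|M\|_{op}$. When $x=X$,
$$\mathbb Euu^T=MH(M)M,\qquad\text{where}\quad H(M)=\mathbb E\,\omega(s_M(X))XX^T.$$
The choice of $b$, together with (1.3) and (2.1), ensures that
$$H(M_0)\succeq(2-\delta-R^2/b)I=I. \tag{2.3}$$

Our aim is to keep $H$ from falling much below $I$. Let $\phi(r)=\int_0^{r_+}\min\{s/\eta,1\}\,ds$, so that $r_+-\eta\le\phi(r)\le r_+$, and define
$$Z(M)=\mathbb E\,\phi\big(\langle(M-M_0)X,X\rangle\big).$$
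The function $Z$ is convex and $C^1$, it vanishes at $M_0$, and $0\preceq\nabla Z\preceq I$ by isotropy. Since $\operatorname{tr}M_0\le1$, we have
$$\operatorname{tr}M\le2+Z(M),\qquad 0\le Z(M+B)-Z(M)\le\operatorname{tr}B\quad\text{for }B\succeq0. \tag{2.4}$$

**Lemma 2.1** *For every positive definite $M$,*

1. $H(M)\succeq\big(1-2\kappa^2(\eta+Z(M))^{1-1/q}\big)I$;
2. $\mathbb EZ(M^{[X]})\le Z(M)-\langle\nabla Z(M),MH(M)M\rangle+K\|M\|_{op}^{q-1}\operatorname{tr}M^2$.

**Proof.** Let $g=\min\{2,\langle(M-M_0)X,X\rangle_+\}$. Then $\omega(s_M(X))\ge\omega(s_{M_0}(X))-g$ and $\mathbb Eg\le\eta+Z(M)$. By Hölder's inequality, $\mathbb Eg\langle X,t\rangle^2\le2\kappa^2(\mathbb Eg)^{1-1/q}$ for $t\in S^{n-1}$. The first claim now follows from (2.3).

Next, $|\phi'(r+h)-\phi'(r)|\le\min\{1,|h|/\eta\}\le(|h|/\eta)^{q-1}$, and hence
$$\phi(r+h)\le\phi(r)+\phi'(r)h+\eta^{1-q}|h|^q.$$
For a fixed $u$, this and (1.1) give
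$$Z(M-uu^T)\le Z(M)-\langle\nabla Z(M),uu^T\rangle+\eta^{1-q}\kappa^p\|u\|^{2q}.$$
Take the expectation in $u$, using $\|u\|^2\le\|M\|_{op}$ and $\mathbb E\|u\|^2\le2\operatorname{tr}M^2$. ∎

Because $\mathbb E\|X\|^4<\infty$, the map $H$ is $C^1$. Its derivative at $M$ is $-\Psi_M$, where
$$\Psi_M(B)=\mathbb E\,\psi(s_M(X))\langle BX,X\rangle XX^T.$$
The linear map $\Psi_M$ preserves the positive semidefinite order. The third moment enters through the following estimate.

**Lemma 2.2** *If $m=\|M\|_{op}$ and $\|u\|^2\le m$, then $\|M^{1/2}\Psi_M(uu^T)M^{1/2}\|_{HS}\le\rho m^{3/2}$.*

**Proof.** Let $X'$ be an independent copy of $X$. The square of the left-hand side equals $\mathbb Ef_1f_2f_3$, where
$$f_1=|\langle u,X\rangle\langle u,X'\rangle|,\qquad f_2=\psi(s_M(X))\,|\langle u,X\rangle\langle MX,X'\rangle|,$$
and $f_3$ is obtained from $f_2$ by exchanging $X$ and $X'$. By independence, $\mathbb Ef_1^3\le\rho^2m^3$. By (2.1), $\psi(s_M(X))\|MX\|\le\sqrt m$. Integrating first in $X'$ and then in $X$ gives $\mathbb Ef_2^3\le\rho^2m^3$, and the same holds for $f_3$. Hölder's inequality completes the proof. ∎

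The heart of the argument is the behavior of a second function, which measures by how much $H(M)\succeq I$ fails:
$$V(M)=\|Y\|_{HS}^2,\qquad Y=Y(M)=\big(M^{1/2}(I-H(M))M^{1/2}\big)_+.$$
The function $V$ is $C^1$, since $C\mapsto\|C_+\|_{HS}^2$ is. By (2.3), $V(M_0)=0$. Moreover,
$$V(M)=\min\big\{\operatorname{tr}(MBMB):\ B\succeq I-H(M)\big\}, \tag{2.5}$$
and the minimum is attained at $B=M^{-1/2}YM^{-1/2}$. Indeed, every admissible $B$ satisfies $\langle M^{1/2}BM^{1/2},Y\rangle\ge\|Y\|_{HS}^2$, and one applies the Cauchy–Schwarz inequality.

For a $C^1$ function $F$, write
$$\mathcal LF(M)=\langle\nabla F(M),M^2\rangle+\mathbb EF(M^{[X]})-F(M).$$

**Lemma 2.3** *If $m=\|M\|_{op}$, then*
$$\mathcal LV(M)\le3mV(M)+2\rho m^2\sqrt{V(M)}+\rho^2m^3.$$

**Proof.** Write $H,\Psi,V$ for $H(M),\Psi_M,V(M)$. Let $B$ be the minimizer in (2.5), and put $A=MBM=M^{1/2}YM^{1/2}$. Then
$$A\succeq0,\qquad A\succeq M(I-H)M. \tag{2.6}$$
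The matrix $B+H-H(M+\tau M^2)$ is admissible in (2.5) for $M+\tau M^2$, and it is optimal at $\tau=0$. Differentiating there gives
$$\langle\nabla V(M),M^2\rangle\le2\operatorname{tr}(MY^2)+2\langle A,\Psi(M^2)\rangle\le2mV+2\langle A,\Psi(M^2)\rangle. \tag{2.7}$$

Now consider $M^{[x]}=M-uu^T$. By the convexity of $\omega$, $H(M^{[x]})\succeq H+\Psi(uu^T)$, so $B-\Psi(uu^T)$ is admissible for $M^{[x]}$. Set
$$z=M^{-1/2}u,\qquad\Xi=M^{1/2}\Psi(uu^T)M^{1/2},\qquad C=Y-\Xi,\qquad\beta=\rho m^{3/2}.$$
We have $\|z\|\le1$, and $\|\Xi\|_{HS}\le\beta$ by Lemma 2.2. Therefore
$$\begin{aligned}V(M^{[x]})&\le\operatorname{tr}\big[((I-zz^T)C)^2\big]=\|C\|_{HS}^2-2\|Cz\|^2+\langle Cz,z\rangle^2\\&\le\|C\|_{HS}^2-\|Cz\|^2\\&\le V-2\langle Y,\Xi\rangle+\beta^2-\|Yz\|^2+2\beta\|Yz\|.\end{aligned}$$
Take $x=X$ and let $W=\mathbb E\|Yz\|^2$. Since $\mathbb E\langle Y,\Xi\rangle=\langle A,\Psi(MHM)\rangle$, adding (2.7) yields
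$$\mathcal LV(M)\le2mV+2\langle A,\Psi(M(I-H)M)\rangle-W+2\beta\sqrt W+\beta^2. \tag{2.8}$$

Let $y=M^{1/2}X$ and $s=s_M(X)$, so that $\|y\|^2\le s$ and $z=\omega(s)^{1/2}y$. By (2.6) and (2.1),
$$\langle A,\Psi(M(I-H)M)\rangle\le\langle A,\Psi(A)\rangle=\mathbb E\,\psi(s)\langle Yy,y\rangle^2\le\mathbb E\,s\psi(s)\|Yy\|^2\le W.$$
Finally, because $Y$ is the positive part of $M-M^{1/2}HM^{1/2}$,
$$W=\operatorname{tr}(Y^2M^{1/2}HM^{1/2})=\operatorname{tr}(Y^2M)-\operatorname{tr}Y^3\le mV.$$
Substituting these two estimates in (2.8) proves the claim. ∎

The first stage of the proof controls the resolvent while its argument is negative.

**Lemma 2.4** *Let $0\le k<b$ be an integer, and set $T=b-k$ and $G_k=(\delta^{-1}S_k+TI)^{-1}$. Then*
$$\mathbb EZ(G_k)\le4(e^\theta-1),\qquad\text{where}\quad\theta=\frac{5\rho\sqrt b}T+\frac K{(q-1)T^{q-1}}.$$
*If $k\ge1$, then also $\Pr\big(Z(G_k)\ge\mathbb EZ(G_k)+\eta\big)\le\exp(-2\eta^2T^2/k)$.*

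**Proof.** Let $\nu(\tau)$ be a Poisson process of rate $1$, independent of $(X_i)$. Define $(M_\tau)_{0\le\tau\le k}$, starting at $M_0$, as follows. Between the jumps of $\nu$, let $\frac d{d\tau}M_\tau^{-1}=-I$, that is, $\frac d{d\tau}M_\tau=M_\tau^2$. At the $i$-th jump, replace the current matrix $M$ by $M^{[X_i]}$. By (2.2), the process is well defined and
$$(b-\tau)I\preceq M_\tau^{-1}\preceq\delta^{-1}S_{\nu(\tau)}+(b-\tau)I. \tag{2.9}$$

Let $F$ be $V$ or $Z$. Both vanish at $M_0$, and both are bounded on $\{0\prec M\preceq I/T\}$, because $V(M)\le\operatorname{tr}M^2$ and $Z(M)\le\operatorname{tr}M$. Compensating the jumps gives Dynkin's formula: for a deterministic $C^1$ function $g$,
$$g(\tau)\,\mathbb EF(M_\tau)=\mathbb E\int_0^\tau\big(g'(r)F(M_r)+g(r)\mathcal LF(M_r)\big)\,dr.$$

Apply this with $F=V$ and $g(\tau)=(b-\tau)^3$, and put $U(\tau)=(b-\tau)^3\,\mathbb EV(M_\tau)$. Since $\|M_r\|_{op}\le1/(b-r)$, the term containing $g'$ absorbs the first term in Lemma 2.3. What remains is
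$$U(\tau)\le\int_0^\tau\Big(2\rho\sqrt{\frac{U(r)}{b-r}}+\rho^2\Big)dr.$$
Thus $U^*=\sup_{\tau\le k}U(\tau)$, which is finite, satisfies $U^*\le4\rho\sqrt{bU^*}+\rho^2b$. It follows that
$$\mathbb EV(M_\tau)\le\frac{25\rho^2b}{(b-\tau)^3}. \tag{2.10}$$

Next, by Lemma 2.1, (2.6) and $0\preceq\nabla Z\preceq I$, with $m=\|M\|_{op}$,
$$\mathcal LZ(M)\le\operatorname{tr}(MY)+Km^q\operatorname{tr}M\le\big(mV(M)\operatorname{tr}M\big)^{1/2}+Km^q\operatorname{tr}M.$$
The function $f(\tau)=2+\mathbb EZ(M_\tau)$ dominates both $1$ and $\mathbb E\operatorname{tr}M_\tau$. Dynkin's formula, the Cauchy–Schwarz inequality and (2.10) therefore give
$$f(\tau)\le2+\int_0^\tau\Big(\frac{5\rho\sqrt b}{(b-r)^2}+\frac K{(b-r)^q}\Big)f(r)\,dr.$$
By Gronwall's inequality, $\mathbb EZ(M_k)\le2(e^\theta-1)$. The event $\{\nu(k)\le k\}$ has probability at least $1/2$ and is independent of $G_k$. On it, $G_k\preceq M_k$ by (2.9). Hence $\mathbb EZ(G_k)\le2\,\mathbb EZ(M_k)$, which is the first claim.

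Deleting one row increases $G_k$ by a positive semidefinite matrix of rank at most one and norm at most $1/T$. By (2.4), changing one row therefore changes $Z(G_k)$ by at most $1/T$. The second claim follows from the bounded differences inequality. ∎

The second stage moves the argument of the resolvent across the origin. There we no longer have an a priori bound on its norm, but we can afford to waste a small proportion of the remaining rows.

**Lemma 2.5** *Let $0<\varepsilon<1$, and define $\eta$ by $2\kappa^2(5\eta)^{1-1/q}=\varepsilon/6$. There are $c_3,c_4>0$, depending only on $p,\kappa$ and $\varepsilon$, with the following property. Let $d\ge c_3$, let $L\le3d$ be a positive integer, and let $G$ be a fixed positive definite matrix with $Z(G)\le2\eta$ and $\operatorname{tr}G^2\le3/d$. Then, with probability at least $1-2e^{-c_4d}$,*
$$G^{-1}+\delta^{-1}S_L\succeq(L-\varepsilon d)I.$$

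**Proof.** Put $a=1-\varepsilon/6$ and $v=12/(\varepsilon d)$. We may assume that $v\le1/4$. Note that $\eta<1/5$ and that, by Lemma 2.1,
$$H(M)\succeq aI\quad\text{whenever }Z(M)\le4\eta. \tag{2.11}$$
Let $P_0=G$. Call step $j$ a *pause* if $\operatorname{tr}P_{j-1}^2>v$. Set $a_j=0$ at a pause and $a_j=a$ otherwise, and define
$$Q_j=(P_{j-1}^{-1}-a_jI)^{-1},\qquad P_j=Q_j^{[X_j]}.$$
If $j$ is not a pause, then $\|P_{j-1}\|_{op}\le1/2$, so $P_{j-1}\preceq Q_j\preceq2P_{j-1}$. Also, $\operatorname{tr}P_0^2\le v$ and $\operatorname{tr}P_j^2\le\operatorname{tr}Q_j^2$. By induction, all these matrices are positive definite, and
$$\operatorname{tr}Q_j^2\le4v,\qquad0\preceq Q_j-P_{j-1}=a_jP_{j-1}Q_j\preceq a_jQ_j^2. \tag{2.12}$$
Let $J$ be the number of pauses among the first $L$ steps. By (2.2),
$$0\prec P_L^{-1}\preceq G^{-1}+\delta^{-1}S_L-a(L-J)I.$$
As $a(L-J)\ge L-\varepsilon d/2-J$, it suffices to show that $J\le\varepsilon d/2$.

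Let $F$ be either $Z$ or the trace, and let $\xi_j=F(Q_j)-F(P_j)$. Denote by $\mathbb E_{j-1}$ the conditional expectation given $X_1,\dots,X_{j-1}$; these vectors determine $Q_j$. We have $0\le\xi_j\le2\|Q_jX_j\|^2$. Diagonalizing $Q_j$ and using the triangle inequality in $L_q$,
$$(\mathbb E_{j-1}\xi_j^q)^{1/q}\le2\kappa^2\operatorname{tr}Q_j^2\le8\kappa^2v.$$
Since $e^{-r}\le1-r+r^q$ for $r\ge0$, it follows that for $\lambda>0$,
$$\mathbb E_{j-1}\exp\big(\lambda(\mathbb E_{j-1}\xi_j-\xi_j)\big)\le\exp\big((8\kappa^2v\lambda)^q\big).$$
Take $\lambda=\gamma d$. By the maximal inequality for nonnegative supermartingales, the estimate
$$\max_{l\le L}\sum_{j\le l}(\mathbb E_{j-1}\xi_j-\xi_j)\le\eta \tag{2.13}$$
fails with probability at most $\exp\big(-\gamma\eta d+3d(96\kappa^2\gamma/\varepsilon)^q\big)$. Because $q>1$, this is at most $e^{-c_4d}$ for a small enough $\gamma=\gamma(p,\kappa,\varepsilon)$. Assume from now on that (2.13) holds for both choices of $F$.

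We claim that $Z(Q_j)\le4\eta$ for every $j\le L$. Take $F=Z$. If $Z(Q_j)\le4\eta$, then convexity, (2.12), (2.11) and Lemma 2.1 give
$$\begin{aligned}Z(Q_j)-Z(P_{j-1})&\le a\langle\nabla Z(Q_j),Q_j^2\rangle\le\langle\nabla Z(Q_j),Q_jH(Q_j)Q_j\rangle\\&\le\mathbb E_{j-1}\xi_j+K(4v)^{(q+1)/2}.\end{aligned}$$
Suppose that the claim holds for all $j\le l$, where $0\le l<L$. Subtracting $\xi_j$, summing over $j\le l$ and using (2.13), we obtain
$$Z(Q_{l+1})\le Z(P_l)+4v\le3\eta+3dK(4v)^{(q+1)/2}+4v.$$
Since $(q+1)/2>1$, this is at most $4\eta$ if $c_3$ is large enough. The claim follows by induction.

Now let $F$ be the trace. By the claim and (2.11), $\mathbb E_{j-1}\xi_j\ge a\operatorname{tr}Q_j^2$, while $\operatorname{tr}Q_j-\operatorname{tr}P_{j-1}\le a_j\operatorname{tr}Q_j^2$. At a pause, $a_j=0$ and $\operatorname{tr}Q_j^2>v$. Hence, by (2.13) and (2.4),
$$0\le\operatorname{tr}P_L\le\operatorname{tr}G+\eta-avJ\le3-vJ/2,$$
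and so $J\le6/v=\varepsilon d/2$. ∎

**Proof of Theorem 1.5.** For the first part we may assume that $\rho\le R$, because $n\le R^2$. Apply Lemma 2.4 with
$$p=3,\qquad\kappa^3=\rho,\qquad\eta=1,\qquad\delta=\frac1{R^2+1},\qquad k=\lfloor R^2-\rho R\rfloor.$$
Then $b=R^2+1$, $\rho R\le T\le3\rho R$ and $\theta\le5\sqrt2+4$. The claim follows from
$$\dim\ker\Gamma\le\dim\ker S_k\le T\operatorname{tr}G_k\le T(2+Z(G_k)).$$

For the second part, let $\Delta=\sqrt N-R\ge c_1\rho$. Take $\eta$ as in Lemma 2.5 and $\delta=\Delta/\sqrt N$, so that $b=R\sqrt N$. Put
$$d=N-b=\Delta\sqrt N,\qquad k=\lfloor(b-d)_+\rfloor,\qquad L=N-k.$$
If $c_1$ is large enough, then $d\ge\Delta^2\ge c_3$ and $L\le2d+1\le3d$.

If $k=0$, then $Z(G_0)=0$ and $\operatorname{tr}G_0^2=n/b^2\le1/N\le1/d$. If $k\ge1$, then $T=b-k\ge d$, and so
$$\frac{\rho\sqrt b}T\le\frac\rho\Delta\le\frac1{c_1},\qquad T\ge c_1^2,\qquad\frac{T^2}k\ge\Delta^2.$$
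For $c_1$ large enough, Lemma 2.4 shows that $Z(G_k)\le2\eta$ with probability at least $1-\exp(-2\eta^2\Delta^2)$. On this event, $\operatorname{tr}G_k^2\le T^{-1}\operatorname{tr}G_k\le3/d$.

In either case, condition on $X_1,\dots,X_k$ and apply Lemma 2.5 to $G_k$ and the remaining $L$ rows. With total probability at least $1-3\exp(-c_2\Delta^2)$,
$$\delta^{-1}S_N+(b-k)I\succeq(N-k-\varepsilon d)I.$$
That is, $S_N\succeq(1-\varepsilon)\delta d\,I=(1-\varepsilon)\Delta^2I$, which implies (1.2). ∎

**Proof of Theorem 1.2.** Condition (1.3) holds with $\rho=\kappa^3\max\{1,R^{3-p}\}\le\kappa^3R$. For every $c>0$,
$$(R+c\rho)^2\le R^2+(2c+c^2\kappa^3)\rho R,$$
and $\rho R=\kappa^3\max\{R,R^{4-p}\}$. So Theorem 1.5 applies. ∎

**Proof of Corollary 1.3.** Let $\Delta=\sqrt N-\sqrt n$, and note that $(N-n)^2/(4N)\le\Delta^2\le n$. The lower estimate is Theorem 1.2. The upper one is elementary and uses only isotropy. Put $h=\varepsilon\Delta/3$, $\ell=(\Delta+2h)^2$ and $\Lambda=6/\varepsilon$, and let
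$$\mathcal A_k=\{S_k\succeq(\Delta+3h)^2I\},\qquad\pi_k=\Pr(\mathcal A_k).$$
We show that $\pi_N\le2\exp(-c\varepsilon^3\Delta^2)$ for an absolute constant $c$. We may assume that $\varepsilon^3\Delta^2\ge36$, and then $h\sqrt n\ge2\Lambda$.

On $\mathcal A_k$, let $D_k=(S_k-\ell I)^{-1}$. Then $\|S_kD_k\|_{op}\le\Lambda$, so $\ell\|D_k\|_{op}\le\Lambda$ and $\langle D_kX_k,X_k\rangle\le\Lambda$. Since $\operatorname{tr}S_kD_k=n+\ell\operatorname{tr}D_k$ and the rows are exchangeable,
$$\mathbb E\,1_{\mathcal A_k}(n+\ell\operatorname{tr}D_k)=k\,\mathbb E\,1_{\mathcal A_k}\langle D_kX_k,X_k\rangle.$$
On $\mathcal A_{k-1}\subset\mathcal A_k$, write $g=\operatorname{tr}D_{k-1}$. There, $\ell\operatorname{tr}D_k\ge\ell g-\Lambda$, because $D_{k-1}-D_k$ has rank at most one. Also, $\mathbb E_{k-1}\langle D_kX_k,X_k\rangle\le g/(1+g)$, by the Sherman–Morrison formula and Jensen's inequality. As $kg/(1+g)-\ell g\le(\sqrt k-\sqrt\ell)^2$, we get
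$$\big(n-\Lambda-(\sqrt k-\sqrt\ell)^2\big)\pi_{k-1}\le k\Lambda(\pi_k-\pi_{k-1}).$$
If $N<k\le(\sqrt N+h)^2$, then $k\le6n$ and $(\sqrt k-\sqrt\ell)^2\le n-h\sqrt n$. Thus $\pi_k\ge\big(1+h/(12\Lambda\sqrt n)\big)\pi_{k-1}$. There are at least $h\sqrt n$ such values of $k$, so $\pi_N\le\exp(-h^2/(24\Lambda))$, as required. ∎

It remains to construct the examples.

**Proof of Theorem 1.4.** For the first part, split $\{1,\dots,n\}$ into sets $I_1,I_2$ of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$. With probability $n_j/n$, let $X=\sqrt{n/n_j}\sum_{i\in I_j}\sigma_ie_i$, where the $\sigma_i$ are independent signs. This vector is isotropic and has norm $\sqrt n$, and Khintchine's inequality gives (1.1).

The number $N_1$ of rows supported in $I_1$ is binomial with parameters $N$ and $\alpha=n_1/n\in[1/3,1/2]$. Injectivity requires $n_1\le N_1\le N-n_2$. Each of these $N-n+1$ values has probability at most $c_1/\sqrt N$, which proves the first estimate. The second follows by taking $j=n_1-1$ in the standard binomial bound
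$$\Pr(N_1\le j)\ge c\exp(-c'(\alpha N-j)^2/N),$$
valid for integers $0\le j\le\alpha N$.

For the second part we use Bourgain's theorem [3]. It states that, for $p>2$, among any $m$ orthogonal functions bounded by $1$ on a probability space there are at least $m^{2/p}$ for which $\|\sum t_i\varphi_i\|_{L_p}\le\kappa(p)\|t\|$ for all $t$. Apply it to the Walsh system on a discrete cube of cardinality $m\in[n^{p/2},2n^{p/2})$. Let $X=\sigma(\varphi_i(\zeta))_{i=1}^n$, where $\zeta$ is uniform on the cube and $\sigma$ is an independent sign.

Let $r$ be the number of indices $i\le n$ for which $\zeta_i\in\{\zeta_1,\dots,\zeta_{i-1}\}$. Then $\operatorname{rank}\Gamma\le N-r$, and
$$\mathbb Er=\sum_{i=1}^n\big(1-(1-1/m)^{i-1}\big)\ge\frac{n(n-1)}{4m}\ge\frac{n^{2-p/2}}{16}.$$
By the bounded differences inequality, $r>n^{2-p/2}/32$ with probability at least $1-\exp(-n^{3-p}/512)$. On that event, $\operatorname{rank}\Gamma<n$. ∎

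### 2.1 Final Remarks

Moving a barrier below the spectrum while adding rank one matrices is the method of Batson, Spielman and Srivastava [2], which Srivastava and Vershynin [14] adapted to random rows. The pauses in Lemma 2.5 are a variant of the regularity shifts of [4]. Regulating the barrier by the Hilbert–Schmidt norm of the resolvent, and paying for this with its trace, also appears in [17]. Letting the spectral parameter move so that the resolvent is nearly a martingale is the method of random characteristics; see [13]. The factorization in Lemma 2.2 is the one used to prove Young's convolution inequality. The use of Jensen's inequality in Corollary 1.3 follows Mourtada's treatment of leverage scores [10].

Our proof departs from [14, 4, 17] in its handling of the denominator $s_M(X)$. Those papers compare $\langle MX,X\rangle$ with $\operatorname{tr}M$ for an essentially arbitrary $M$. Under (1.1), such a comparison loses a constant factor, and with it a constant proportion of the rows. We assume a sharp bound only at the initial matrix, in (2.3), and show that the random evolution nearly preserves it.

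Errors do grow along this evolution, which is why the constant $3$ in Lemma 2.3 matters. With a larger constant, (2.10) would lose a power of $b/(b-\tau)$, and the proof would stop polynomially short of the optimal range. With the constant $3$, the error at distance $T$ from the origin is governed by $\rho\sqrt b/T$. On the sphere it remains small until $T$ is of the order of $\rho\sqrt n$, and Theorem 1.4 shows that injectivity can fail when $N-n$ is of that order.
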